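# Resonant radii of the integrated ball Fréchet metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated ball Fréchet metric $d_F^{\epsilon,p}$ compares two continuous functions on $[0,1]$ through the $L_p$ mean of their Fréchet distances over windows of radius $\epsilon$. We ask what closeness at one radius implies at another. For $1\le p<\infty$, Lebesgue weight and radii in $(0,1]$, the answer is arithmetic. The best constant in $d_F^{\epsilon,p}\ge c\,d_F$ is $\operatorname{dist}(1,2\epsilon\mathbb Z)^{1/p}$, which vanishes at $\epsilon=1/2,1/4,1/6,\dots$. Of two metrics with distinct radii in $(0,1/2]$, neither is bounded by a multiple of the other. More generally, we determine which radii are controlled by a given finite set of radii. The classification is complete if the set has at most two elements or has rational ratios, and otherwise leaves at most one radius undecided. An average over an interval of radii controls all larger radii.

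*Keywords:* Fine–Wilf theorem, Fréchet distance, Functional data analysis, Locality parameter, Pompeiu problem.

## 1. Introduction

Distances that tolerate small errors in timing are a standard tool for comparing functional observations. A leading example is the Fréchet distance $d_F$ between graphs, which is essentially the Skorokhod distance; see Majumdar and Prabhu (2015). Because it depends only on the worst mismatch, several integrated substitutes have been proposed. See Buchin (2007) and, for a recent proposal, arXiv:2612.06622.

Helander et al. (2022) obtained true metrics $d_F^{\epsilon,p}$ by restricting both functions to a sliding window of radius $\epsilon$ and taking the $L_p$ mean of the resulting Fréchet distances. They proved that the family passes continuously from the $L_p$ distance to $d_F$. They also used the curve $\epsilon\mapsto d_F^{\epsilon,p}$ to detect outliers, and suggested choosing $\epsilon$ by crossvalidation. In such applications only finitely many radii are examined. If two functions are close at those radii, at which other radii must they be close?

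For the Hausdorff version of the construction, closeness at one radius implies closeness at all larger ones (Theorem 6). The Fréchet version behaves differently, because the Fréchet distance counts oscillations. Start from a fast cosine wave. Form $f$ by inserting an extra oscillation at the midpoint, and $g$ by inserting one at each end. Nearly every window of radius $1/2$ contains the midpoint and exactly one end. On such a window the counts agree, and a tiny time change aligns the functions. Thus $d_F^{1/2,p}(f,g)$ is nearly zero. On the whole interval $g$ has one oscillation too many, and $d_F(f,g)$ is as large as the amplitude.

In this paper we describe this phenomenon for $p<\infty$. We find the exact constant with which $d_F^{\epsilon,p}$ dominates $d_F$. We then give three arithmetic conditions under which a finite set $E$ of radii controls a radius $\delta$ linearly. When one of them fails, the distances at all radii of $E$ can tend to zero while the distance at $\delta$ does not. This converse omits at most one $\delta$ for each $E$, and omits none if $E$ has at most two elements or has rational ratios.

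To our knowledge, the metrics at different radii have not been compared before. Whitt (1980) integrated Skorokhod distances of restrictions over their endpoints in order to metrize path spaces on noncompact intervals. Other relations between curves and subcurves appear in the locally correct matchings of Buchin et al. (2012), the composition lemmas of Bringmann and Künnemann (2014), and the tests of Afshani et al. (2025). Our results are closer in form to the two-radius theorems for the Pompeiu problem (Zalcman, 1980; Berenstein and Gay, 1986) and to the periodicity theorem of Fine and Wilf (1965). The difference is that integrals over nested intervals can be subtracted, whereas Fréchet distances allow only a restricted kind of cancellation, which Theorem 1 identifies.

Section 2 sets up the notation and proves two general properties of window distances. Section 3 contains the comparison theorems. Section 4 treats particular sets of radii, Hölder functions and the Hausdorff case. Section 5 discusses consequences and what remains open.

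## 2. Fréchet distances on windows

Throughout, $f,g\in\mathcal C([0,1],\mathbb R^m)$, $1\le p<\infty$, and all radii belong to $(0,1]$. We fix $1\le q\le\infty$ and let $d_C((s,x),(t,y))$ be the $\ell_q$ norm of $(|s-t|,|x-y|)$. Our examples are scalar and are embedded in the first coordinate of $\mathbb R^m$. The letter $K$ denotes constants that do not depend on $f$ and $g$.

### 2.1. Definitions

For a window $[a,b]\subset[0,1]$ with $a<b$, put
$$
D(a,b)=\inf_\phi\ \sup_{s\in[a,b]}d_C\big((s,f(s)),(\phi(s),g(\phi(s)))\big),\tag{2.1}
$$
where $\phi$ runs over the increasing homeomorphisms of $[a,b]$. This is symmetric in $f$ and $g$. By uniform continuity, it does not change if all continuous nondecreasing surjections are allowed. We also write it as $D(b,a)$ or $D([a,b])$. The Fréchet distance is $d_F=D(0,1)$.

Helander et al. (2022) first stretch the window to unit length, which divides the time difference in (2.1) by $b-a$. Denote the resulting distance by $\widetilde D(a,b)$. Then
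$$
D(a,b)\le\widetilde D(a,b)\le\min\{D(a,b)/(b-a),\ \|f-g\|_\infty\}.
$$
The *$\epsilon$-windows* are the sets $B(t,\epsilon)=[t-\epsilon,t+\epsilon]\cap[0,1]$, $t\in[0,1]$.

**Definition 2.1** (Helander et al., 2022). The *integrated ball Fréchet metric* is
$$
d_F^{\epsilon,p}(f,g)=\Big(\int_0^1\widetilde D(B(t,\epsilon))^p\,dt\Big)^{1/p}.
$$

Let $\Delta_\epsilon(t)=D(B(t,\epsilon))$ for $t\in[0,1]$, and $\Delta_\epsilon(t)=0$ for other real $t$. Every $\epsilon$-window has length at least $\epsilon$, so
$$
\|\Delta_\epsilon\|_p\le d_F^{\epsilon,p}\le\epsilon^{-1}\|\Delta_\epsilon\|_p.\tag{2.2}
$$

**Definition 2.2.** Let $E$ be a finite nonempty set of radii and put $d_F^{E,p}=\max_{\epsilon\in E}d_F^{\epsilon,p}$. The set $E$ *controls* a radius $\delta$ if $d_F^{\delta,p}\le K d_F^{E,p}$ for some $K$. It is *blind* to $\delta$ if there are smooth $f_n,g_n:[0,1]\to[-1,1]$ with
$$
d_F^{E,p}(f_n,g_n)\to0\qquad\text{and}\qquad\liminf_n d_F^{\delta,p}(f_n,g_n)>0.
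$$

Blindness excludes every bound $d_F^{\delta,p}\le\Omega(d_F^{E,p})$ with $\Omega(0+)=0$, even for uniformly bounded functions.

### 2.2. General properties

A *step function* is a map $N:[0,1]\to\mathbb Z$ that is constant on each component of $[0,1]\setminus Z$, for some finite set $Z\supset\{0,1\}$. Its values on $Z$ are arbitrary. A point is *regular* if it equals $0$ or $1$, or lies outside $Z$.

**Theorem 1.**

*(i) Let $a=x_0,x_1,\dots,x_k=b$ be points of $[a,b]$, in any order, with $x_{i-1}\ne x_i$. Then*
$$
D(a,b)\le\sum_{i=1}^kD(x_{i-1},x_i).
$$
*If the points increase, the sum can be replaced by the maximum.*

*(ii) Let $A:[0,1]\to[0,1]$ be smooth and let $N$ be a step function. There are smooth $f_n,g_n$, bounded in absolute value by $A$, whose distances $D(a,b)$ and $\widetilde D(a,b)$ converge to*
$$
\Lambda([a,b])=\mathbb I_{\{N(a)\ne N(b)\}}\min_{[a,b]}A
$$
*for all regular $a<b$. Consequently, for every radius $\epsilon$,*
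$$
d_F^{\epsilon,p}(f_n,g_n)^p\to\int_0^1\Lambda(B(t,\epsilon))^p\,dt.\tag{2.3}
$$

In (ii), $N$ records the surplus of oscillations of $g_n$ over $f_n$, and $A$ is their common amplitude. A surplus can be discarded where the amplitude is smallest.

**Remark 2.1.** Finitely many windows control $D(a,b)$ exactly when those contained in $[a,b]$ link $a$ to $b$ as in (i). If they do not, let $N$ be $1$ near $a$ and the endpoints linked to it, and $0$ elsewhere. Take $A=1$ on $[a,b]$ and $A=0$ at all endpoints outside $[a,b]$. Then $\Lambda$ vanishes on every given window, while $\Lambda([a,b])=1$.

*Proof of Theorem 1.* The proof has four steps.

**Step 1: Proof of (i).** For increasing points, concatenate the homeomorphisms.

In general, formula (2.1), with the supremum taken over $[a,b)$, defines a pseudometric $\rho$ on all bounded functions on $[a,b)$, since the homeomorphisms form a group. Let $h_x$ equal $g$ on $[a,x)$ and $f$ on $[x,b)$. For $x<y$, the functions $h_x$ and $h_y$ agree outside $[x,y)$, and on $[x,y)$ they equal $f$ and $g$ respectively. Extending homeomorphisms of $[x,y]$ by the identity gives $\rho(h_x,h_y)\le D(x,y)$. As $\rho(h_a,h_b)=D(a,b)$, the triangle inequality for $\rho$ proves (i).

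**Step 2: The construction.** Write $N-N(0)=N^+-N^-$, where $N^\pm$ are the positive and negative variations of $N$, and let $V=N^+(1)+N^-(1)$. For large $n$, choose smooth nondecreasing functions $N_n^\pm$, with derivatives $O(n)$, that agree with $N^\pm$ at $0$, at $1$, and at all points at distance at least $1/n$ from $Z$. Set
$$
u(t)=nt+N_n^-(t),\quad v(t)=nt+N_n^+(t),\quad f_n=A\cos2\pi u,\quad g_n=A\cos2\pi v.
$$

Suppose that $N_n^\pm=N^\pm$ at $a$ and $b$. For regular points this holds for all large $n$. By symmetry, assume that $k=N(b)-N(a)\ge0$. The function $w=v-v(a)+u(a)$ differs from $v$ by an integer, and on $[a,b]$ we have
$$
g_n=A\cos2\pi w,\qquad w(a)=u(a),\qquad w(b)=u(b)+k,\qquad|w-u|\le V.
$$
Note that $u^{-1}$ is $(1/n)$-Lipschitz. Let $\omega$ be the modulus of continuity of $A$.

**Step 3: The upper bound.** If $k=0$, take $\psi=u^{-1}\circ w$. Then $|\psi(s)-s|\le V/n$, and the cosine factors of $g_n(s)$ and $f_n(\psi(s))$ agree. Hence
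$$
\widetilde D(a,b)\le\frac{V}{n(b-a)}+\omega(V/n).\tag{2.4}
$$

If $k\ge1$, let $c$ minimize $A$ on $[a,b]$. For large $n$ there is $s_*\in[a,b]$ with $|s_*-c|\le1/n$ and $\cos2\pi u(s_*)=0$. Put $y_*=u(s_*)$ and
$$
\chi(y)=\min\{y,y_*\}+\max\{y-y_*-k,0\},\qquad\psi=u^{-1}\circ\chi\circ w.
$$
The map $\psi$ is a continuous nondecreasing surjection of $[a,b]$, and $|\psi(s)-s|\le2V/n$ because $k\le V$.

When $w(s)\notin[y_*,y_*+k]$, the cosine factors again agree. Otherwise $\psi(s)=s_*$, so $f_n(\psi(s))=0$ and $|g_n(s)|\le A(c)+\omega((2V+1)/n)$. Thus $\limsup_n\widetilde D(a,b)\le A(c)$.

**Step 4: The lower bound.** For $k\ge1$ we show that
$$
D(a,b)\ge\min_{[a,b]}A.\tag{2.5}
$$
We match alternating extrema, as is usual for scalar curves; compare Driemel et al. (2016).

Suppose that an increasing homeomorphism $\psi$ satisfies $|g_n-f_n\circ\psi|<\min_{[a,b]}A$ on $[a,b]$. Let $j_0,\dots,j_1$ be the integers in $[2u(a),2u(b)+2k]$, and define $s_j$ by $2w(s_j)=j$. Since $g_n(s_j)=(-1)^jA(s_j)$, we have $(-1)^jf_n(\psi(s_j))>0$. Therefore
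$$
|2u(\psi(s_j))-l_j|<\tfrac12\quad\text{for some integer }l_j\equiv j\pmod 2.
$$
The $l_j$ are nondecreasing and alternate in parity, so they strictly increase. Also $l_{j_0}>2u(a)-\frac12>j_0-\frac32$, and parity gives $l_{j_0}\ge j_0$. Hence $l_{j_1}\ge j_1$. But
$$
l_{j_1}<2u(b)+\tfrac12<j_1+\tfrac32-2k<j_1,
$$
a contradiction. This proves (2.5).

Almost every $\epsilon$-window has regular endpoints, and $\widetilde D\le2$. Dominated convergence now gives (2.3). ∎

## 3. Comparison of radii

### 3.1. The global distance

Call a radius *resonant* if it equals $1/(2k)$ for a positive integer $k$. We will repeatedly use the set
$$
P_\epsilon=\bigcup_{j\ge1}[(2j-1)\epsilon,\,2j\epsilon].
$$

**Theorem 2.** *For $0<\epsilon\le1$ and $1\le p<\infty$,*
$$
\inf_{f\ne g}\frac{d_F^{\epsilon,p}(f,g)}{d_F(f,g)}=\operatorname{dist}(1,2\epsilon\mathbb Z)^{1/p}.
$$
*The infimum is approached by smooth $f_n,g_n:[0,1]\to[-1,1]$ with $d_F(f_n,g_n)\to1$. It is zero exactly at the resonant radii.*

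**Remark 3.1.** The restriction $p<\infty$ is needed. A matching fixes the endpoints of its window, and for $\epsilon\le1/2$ every point is an endpoint of some $\epsilon$-window. Hence $\sup_t\widetilde D(B(t,\epsilon))=\|f-g\|_\infty$ for all these radii.

*Proof of Theorem 2.* Let
$$
T=(0,\epsilon)\cap\big((1-\epsilon,1)+2\epsilon\mathbb Z\big),
$$
and choose $r\in[-\epsilon,\epsilon]$ congruent to $1$ modulo $2\epsilon$. Then $T=(0,r)$ if $r\ge0$, and $T=(\epsilon+r,\epsilon)$ if $r<0$. In both cases $|T|=\operatorname{dist}(1,2\epsilon\mathbb Z)$.

**Step 1: The inequality.** For $\tau\in T$ there is $j\ge0$ with $\tau+2j\epsilon\in(1-\epsilon,1)$. The windows $B(\tau+2i\epsilon,\epsilon)$, $0\le i\le j$, tile $[0,1]$. By Theorem 1(i),
$$
d_F^p\le\sum_{i\ge0}\Delta_\epsilon(\tau+2i\epsilon)^p.
$$
Integrate over $T$. The sets $T+2i\epsilon$ are disjoint, so $|T|\,d_F^p\le\|\Delta_\epsilon\|_p^p\le(d_F^{\epsilon,p})^p$.

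**Step 2: Sharpness.** Apply Theorem 1(ii) with $A\equiv1$ and
$$
N(0)=0,\qquad N(1)=1,\qquad N(x)=\mathbb I_{\{x\notin P_\epsilon\}}\quad(0<x<1).\tag{3.1}
$$
Then $d_F(f_n,g_n)\to1$.

For $t<1-\epsilon$, the function $N$ takes equal values at the endpoints of $B(t,\epsilon)$. If $t\le\epsilon$, this is because $t+\epsilon\in P_\epsilon$, and otherwise it follows from periodicity.

For $t>1-\epsilon$, the value at the right endpoint is $1$. Apart from finitely many $t$, the value at the left endpoint is $0$ exactly when $t\in(0,\epsilon)+2\epsilon\mathbb Z$. The limit in (2.3) is therefore $|T|$. ∎

### 3.2. Finite sets of radii

Let $\epsilon_1<\epsilon_2$ be the two smallest elements of $E$. If $E=\{\epsilon_1\}$, put $\epsilon_2=1$. Write $\langle E\rangle$ for the additive group generated by $E$.

For $\eta\ge0$, a number $\delta\ge0$ is *$\eta$-reachable* from $E$ if some finite walk from $0$ to $\delta$, with steps in $E\cup(-E)$, stays in $[-\eta,\delta+\eta]$. When $\eta=0$ we simply say *reachable*.

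**Conditions**

- **(C1)** If $\delta<1/2$, then $\delta$ is reachable from $E$.
- **(C2)** Every $b\in(\delta,2\delta)$ with $b<\epsilon_2$ belongs to $P_{\epsilon_1}$.
- **(C3)** If $\delta>1/2$, then $E$ does not consist of a single resonant radius.

These conditions concern the $\delta$-windows that contain, respectively, neither, one, and both ends of $[0,1]$.

**Theorem 3.** *Let $E\subset(0,1]$ be finite and nonempty, let $0<\delta\le1$, and let $1\le p<\infty$.*

*(i) If (C1)–(C3) hold, then $E$ controls $\delta$.*

*(ii) If one of them fails, then $E$ is blind to $\delta$, except possibly for a single value of $\delta$, which depends only on $E$ and belongs to $\langle E\rangle$. There is no exception if $|E|\le2$ or if all ratios of elements of $E$ are rational.*

*(iii) If $\delta\ge\min E+\max E$, then $\delta$ is reachable if and only if $\delta\in\langle E\rangle$.*

The proof borrows two devices, both presented in full. Step 3 adapts the random partition of Calinescu et al. (2005). Step 4 uses the subtractive algorithm from the Fine–Wilf theory of several periods (Castelli et al., 1999; Tijdeman and Zamboni, 2003), and (iii) is the classical Fine–Wilf argument.

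*Proof of Theorem 3.*

**Step 1: Proof of (i).** By (2.2), it suffices to bound $\|\Delta_\delta\|_p$. We treat the three types of windows separately.

*Interior windows.* These occur only if $\delta<1/2$. Let $y_0,\dots,y_k$ be the walk in (C1). For $\delta<t<1-\delta$, the points $t-\delta+2y_i$ link the endpoints of $B(t,\delta)$ inside that window. Theorem 1(i) gives
$$
\Delta_\delta(t)\le\sum_{i=1}^k\Delta_{|y_i-y_{i-1}|}(t-\delta+y_{i-1}+y_i).
$$
The right side has $L_p$ norm at most $k\,d_F^{E,p}$.

*Windows containing one end.* Let $G=(0,1)\cap(P_{\epsilon_1}\cup[\epsilon_2,1))$. We claim that
$$
\|D(0,\cdot)\|_{L_p(G)}\le Kd_F^{E,p}.\tag{3.2}
$$
If $b\in G\cap P_{\epsilon_1}$, steps $-2\epsilon_1$ lead from $b$ to some $x\in[\epsilon_1,2\epsilon_1]$, and $[0,x]$ is an $\epsilon_1$-window.

If $\epsilon_2\le b<1$, repeat the following move as long as the current point exceeds $2\epsilon_2$. When $2\epsilon_1\le\epsilon_2$, take the step $-2\epsilon_1$. When $2\epsilon_1>\epsilon_2$, take the step $-2\epsilon_2$ followed by $+2\epsilon_1$. The move stays in $[0,b]$ and lowers the point by a fixed amount in $(0,\epsilon_2]$. We therefore stop at some $x\in[\epsilon_2,2\epsilon_2]$, and $[0,x]$ is an $\epsilon_2$-window.

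In both cases $b$ is linked to $0$ inside $[0,b]$ by windows $B(b-c,\epsilon_i)$, where the pairs $(c,i)$ come from a finite list that does not depend on $b$. Thus $D(0,b)\le\sum_{(c,i)}\Delta_{\epsilon_i}(b-c)$, which proves (3.2).

By (C2), almost every $\delta$-window $[0,b]$ with $b<1$ has $b\in G$. Reflection handles the windows $[a,1]$. So far we have shown that (C1) and (C2) imply
$$
d_F^{\delta,p}\le K\,(d_F^{E,p}+d_F),\tag{3.3}
$$
where the term $d_F$ is needed only if $\delta>1/2$. For $|E|\ge2$, this $K$ depends only on an upper bound for $k$ and on positive lower bounds for $\delta$, $\epsilon_1$ and $\epsilon_2-\epsilon_1$.

*The full window.* Let $\delta>1/2$. If $E$ contains a nonresonant radius, Theorem 2 bounds $d_F$. Otherwise (C3) gives $\epsilon_1<\epsilon_2\le1/2$. For $b$ in the nonempty interval $(\max\{\epsilon_2,1-2\epsilon_1\},1-\epsilon_1)$, we have
$$
d_F\le D(0,b)+\Delta_{\epsilon_1}(b+\epsilon_1).
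$$
Taking $L_p$ norms over this interval and using (3.2) gives $d_F\le Kd_F^{E,p}$.

**Step 2: Failure of (C2) or (C3) implies blindness.** If (C3) fails, use the functions from Theorem 2 and the bound $d_F^{\delta,p}\ge(2\delta-1)^{1/p}d_F$.

Suppose that (C2) fails at $b_0$, and choose $\beta\in(b_0,\epsilon_2)$. Let $A$ be positive on $[0,\beta)$ and zero on $[\beta,1]$. Take $N$ from (3.1) with $\epsilon=\epsilon_1$.

Every window of radius at least $\epsilon_2$ contains a zero of $A$, and so does every window containing $1$. On each remaining $\epsilon_1$-window, $N$ has equal endpoint values. The limit in (2.3) thus vanishes for all $\epsilon\in E$. On the other hand, $P_{\epsilon_1}$ is closed, so $\Lambda([0,b])>0$ for all $b$ near $b_0$. These intervals are $\delta$-windows, and the limit for $\delta$ is positive.

**Step 3: If $\delta<1/2$ is not $\eta$-reachable for some $\eta>0$, then $E$ is blind to $\delta$.** Decrease $\eta$ if necessary, and choose an interval $J=(c,c+2\delta+\eta)$ with closure in $(0,1)$. Let $A$ be positive exactly on $J$.

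Form a graph on $J$ by joining $x$ and $y$ when $|x-y|\in2E$. For $x\in(c,c+\eta)$, the points $x$ and $x+2\delta$ lie in different components. Indeed, a path between them, shifted by $-x$ and halved, would make $\delta$ $\eta$-reachable. The graph ball $U_r(x)$ of radius $r$ has at most $(2r+1)^{|E|}$ points.

Fix a positive integer $M$, and let $S$ be the finite set of sums of at most $2M+2$ elements of $2E\cup(-2E)$. Partition $J$ into finitely many intervals, called cells, that are shorter than every nonzero $|s|$ with $s\in S\cup(S+2\delta)$. Number the cells in uniformly random order, and independently choose $r$ uniformly from $\{1,\dots,M\}$.

For $x\in J$, let $N(x)$ be the least number of a cell meeting $U_r(x)$. Put $N=0$ outside $J$. This is a step function, since $N(x)$ is determined by which cell, if any, contains each $x+s$, $s\in S$.

For $x\in(c,c+\eta)$, a point of $U_r(x+2\delta)$ and a point of $U_r(x)$ differ by a nonzero element of $S+2\delta$. No cell meets both sets, so for every outcome
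$$
N(x)\ne N(x+2\delta).\tag{3.4}
$$

Now let $x$ and $y$ be adjacent. Both $U_r(x)$ and $U_r(y)$ contain $U_{r-1}(x)$ and are contained in $U_{r+1}(x)$, whose points lie in distinct cells. If the lowest numbered of these cells meets $U_{r-1}(x)$, then $N(x)=N(y)$. Using $1-z\le\log(1/z)$ and telescoping, we obtain
$$
\mathbb P\big(N(x)\ne N(y)\big)\le\frac1M\sum_{r=1}^M\Big(1-\frac{|U_{r-1}(x)|}{|U_{r+1}(x)|}\Big)\le\frac{2|E|\log(2M+3)}{M}.
$$

A window with $\Lambda>0$ lies in $J$. If its radius belongs to $E$, its endpoints are therefore adjacent. By Fubini's theorem, some outcome satisfies
$$
\sum_{\epsilon\in E}\int_0^1\Lambda(B(t,\epsilon))^p\,dt\le\frac{2|E|^2\log(2M+3)}{M}.
$$
For the same outcome, (3.4) gives
$$
\int_0^1\Lambda(B(t,\delta))^p\,dt\ge\int_c^{c+\eta}\min_{[x,x+2\delta]}A^p\,dx>0,
$$
and this lower bound does not depend on $M$. Apply (2.3), choose a sufficiently large $n$ for each $M$, and let $M\to\infty$.

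**Step 4: Proof of (iii) and (ii).** Let $\sigma=\min E$. Inside any interval, points congruent modulo $\sigma$ are joined by steps $\pm\sigma$, so only their classes modulo $\sigma$ matter.

If $\delta\ge\sigma+\max E$, each class has a representative $x\in[0,\sigma)$, and $x+\epsilon\in[0,\delta]$ for all $\epsilon\in E$. Classes that differ by an element of $E$ are thus joined, and hence so are those that differ by an element of $\langle E\rangle$. Since every walk from $0$ stays in $\langle E\rangle$, this proves (iii).

Call $\delta$ *exceptional* if it is $\eta$-reachable for every $\eta>0$ but is not reachable. Such a number belongs to $\langle E\rangle$. By Steps 2 and 3, only exceptional numbers remain to be considered in (ii).

Put
$$
E'=\{\sigma\}\cup\{\epsilon-\sigma:\epsilon\in E,\ \epsilon>\sigma\}.
$$
Let $\delta\ge\sigma$, $\eta\ge0$, and $\epsilon\in E\setminus\{\sigma\}$. The pair $x,x+\epsilon$ lies in $[-\eta,\delta+\eta]$ exactly when the pair $x,x+\epsilon-\sigma$ lies in $[-\eta,\delta-\sigma+\eta]$. These two pairs join the same classes modulo $\sigma$. Therefore
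$$
\delta\text{ is }\eta\text{-reachable from }E\iff\delta-\sigma\text{ is }\eta\text{-reachable from }E'.\tag{3.5}
$$

Define
$$
E_0=E,\quad E_{n+1}=E_n',\quad\sigma_n=\min E_n,\quad\delta_n=\delta-\sum_{i<n}\sigma_i,\quad\delta^*=\sum_{i\ge0}\sigma_i\in(0,\infty].
$$
Suppose that $\delta\ne\delta^*$ is $\eta$-reachable for every $\eta>0$. We show that it is reachable.

If $\delta<\delta^*$, then $0\le\delta_n<\sigma_n$ for some $n$. For small $\eta$, no step of $E_n$ fits into $[-\eta,\delta_n+\eta]$. By (3.5), $\delta_n=0$, and so $\delta$ is reachable.

If $\delta>\delta^*$, then $\sigma_n\to0$. Consider the gaps $\delta_n-\epsilon$, $\epsilon\in E_n$. Each gap at stage $n+1$ either is a gap at stage $n$ or equals $\delta_n-2\sigma_n$, and the latter tends to $\delta-\delta^*>0$. Hence the positive gaps of all stages are bounded below by some $\gamma>0$. Choose $n$ with $\sigma_n\le\gamma$.

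If $\delta_n\in E_n$, then $\delta_n$ is reachable from $E_n$ in one step. Otherwise, for small $\eta$, only the steps in $F=E_n\cap(0,\delta_n)$ fit, so $\delta_n\in\langle F\rangle$. Also
$$
\min F+\max F\le\sigma_n+\delta_n-\gamma\le\delta_n,
$$
so $\delta_n$ is reachable by (iii). In both cases (3.5) shows that $\delta$ is reachable.

Thus only $\delta^*$ can be exceptional. If $E$ has rational ratios, the $\sigma_n$ are positive elements of a discrete group, and $\delta^*=\infty$. If $E$ has two elements with irrational ratio, the recursion is Euclid's algorithm. The sum of the two elements of $E_n$ then drops by $\sigma_n$ at each stage and tends to zero. Hence $\delta^*=\epsilon_1+\epsilon_2$, which is reachable. ∎

### 3.3. Averaging over the radius

By Theorem 3, a finite set $E$ is blind to every $\delta<1/2$ outside the countable group $\langle E\rangle$. An interval of radii, however short, controls every radius above it.

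**Theorem 4.** *Let $I\subset(0,1]$ be a closed interval of positive length, and let $1\le p<\infty$. There is $K=K(I,p)$ such that*
$$
\sup_{\max I\le\delta\le1}d_F^{\delta,p}(f,g)\le K\int_Id_F^{\epsilon,p}(f,g)\,d\epsilon.
$$

The integrand is a metric and is continuous in $\epsilon$ (Helander et al., 2022, Theorems 1 and 3), so the integral is again a metric.

*Proof of Theorem 4.* Write $I=[r,r+\gamma]$ and $k=\lceil2/\gamma\rceil$, and fix $\delta\in[r+\gamma,1]$. For $\epsilon\in[r+\gamma/2,r+3\gamma/4]$, put $\epsilon'=\epsilon-(\delta-\epsilon)/k$. Then
$$
\gamma/(4k)\le\epsilon-\epsilon'\le\gamma/2,
$$
so $\epsilon'\in I$.

Repeat the pair of steps $+\epsilon,-\epsilon'$ exactly $k$ times, and finish with $+\epsilon$. This walk reaches $\delta$ inside $[0,\delta]$. Thus $\{\epsilon',\epsilon\}$ satisfies (C1), and (C2) is vacuous because $\delta>\epsilon$. By (3.3),
$$
d_F^{\delta,p}\le K\big(d_F^{\epsilon,p}+d_F^{\epsilon',p}+d_F\big),
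$$
with $K$ independent of $\delta$ and $\epsilon$.

Integrate in $\epsilon$, noting that $\epsilon\mapsto\epsilon'$ is affine with slope at least $1$. The last term is handled by Theorem 2, which gives
$$
d_F\int_I\operatorname{dist}(1,2\epsilon\mathbb Z)^{1/p}\,d\epsilon\le\int_Id_F^{\epsilon,p}\,d\epsilon.\qquad∎
$$

## 4. Examples

**One radius.** Let $E=\{\epsilon\}$ and $\delta\le1/2$. Condition (C2) requires $(\delta,2\delta)\subset[(2j-1)\epsilon,2j\epsilon]$ for some $j\ge1$. This means $(2j-1)\epsilon\le\delta\le j\epsilon$, so $j=1$ and $\delta=\epsilon$. A single radius is therefore blind to every other radius in $(0,1/2]$.

**Two radii.** For $\epsilon_1+\epsilon_2\le\delta<1/2$, the pair $\{\epsilon_1,\epsilon_2\}$ controls $\delta$ if $\delta\in\epsilon_1\mathbb Z+\epsilon_2\mathbb Z$, and is blind to it otherwise. If $\epsilon_1/\epsilon_2$ is irrational, both kinds of radii are dense in this range.

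Below $\epsilon_1+\epsilon_2$, membership in the group is not enough. The set $\{0.05,0.07\}$ controls $0.09$, through the walk $0,\,0.07,\,0.02,\,0.09$. It is blind to $0.08$, because a walk from $0$ inside $[0,0.08]$ visits only $0$, $0.02$, $0.05$ and $0.07$.

**Hölder functions.** A regularity bound restores control at a resonant radius, generally with a loss in the exponent. For $0<\alpha\le1$, let $\mathcal H_\alpha$ consist of the functions with $\|f\|_\infty\le1$ and $|f(s)-f(t)|\le|s-t|^\alpha$.

**Theorem 5.** *Let $\epsilon$ be resonant and $1\le p<\infty$. For $f,g\in\mathcal H_\alpha$,*
$$
d_F\le K\,(d_F^{\epsilon,p})^\theta,\qquad\theta=\max\Big\{\alpha,\frac{\alpha p}{\alpha p+1}\Big\},
$$
*where $K=K(\epsilon,\alpha,p)$. No larger exponent is valid.*

At a nonresonant radius, Theorem 2 gives the exponent $1$ without any regularity assumption.

*Proof of Theorem 5.* Write $\epsilon=1/(2k)$, $d=d_F^{\epsilon,p}$ and $h=d_F$. Both $d$ and $h$ are at most $2$.

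**Step 1: The exponent $\alpha$.** The centers of the $\epsilon$-windows containing a given $x$ have measure at least $\epsilon$. One of these windows therefore has $D\le r:=\epsilon^{-1/p}d$. So $(x,f(x))$ is within $r$ of the graph of $g$, and $|f(x)-g(x)|\le r+r^\alpha$. Thus $h\le\|f-g\|_\infty\le Kd^\alpha$.

**Step 2: The exponent $\alpha p/(\alpha p+1)$.** The windows $B(j/k,\epsilon)$, $0\le j\le k$, tile $[0,1]$, so one of them has $D\ge h$. Move its center by at most $\tau\le1$. The increasing affine map between the old and the new window displaces points by at most $\tau$. Conjugating homeomorphisms by this map shows that $D$ changes by at most $2(\tau+\tau^\alpha)\le4\tau^\alpha$. Taking $\tau=(h/8)^{1/\alpha}$ yields
$$
d^p\ge(h/2)^p(h/8)^{1/\alpha},
$$
which is the required bound.

**Step 3: Optimality.** Use the $n$th pair in the construction of Theorem 1, with $N$ from (3.1) and the constant amplitude $A=cn^{-\alpha}$. The phases have derivatives $O(n)$, so both functions lie in $\mathcal H_\alpha$ for a small fixed $c$. By (2.5), $h\ge cn^{-\alpha}$.

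Since $\epsilon$ is resonant, $N$ has equal endpoint values on almost every $\epsilon$-window. By (2.4), $\widetilde D\le V/(n\epsilon)$ outside a set of centers of measure $O(1/n)$. On that set, $\widetilde D\le2cn^{-\alpha}$. Hence
$$
d=O(n^{-1}+n^{-\alpha-1/p})=O(n^{-\alpha/\theta}),
$$
which excludes every exponent above $\theta$. ∎

**Remark 4.1.** Step 1 applies to any continuous $g$, with its modulus of continuity in place of $r^\alpha$, and to any radius. All the metrics $d_F^{\epsilon,p}$ therefore induce the topology of uniform convergence. Blindness requires both functions to vary.

**The Hausdorff case.** Let $H(B)$ be the Hausdorff distance, with respect to $d_C$, between the graphs of $f$ and $g$ over $B$. The integrated ball Hausdorff metric $d_H^{\epsilon,p}$ is the $L_p$ norm of $t\mapsto H(B(t,\epsilon))$. For these metrics, control of larger radii needs no arithmetic condition.

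**Theorem 6.** *For $0<\epsilon\le\delta\le1$ and $1\le p<\infty$,*
$$
d_H^{\delta,p}\le(2+1/\epsilon)^{1/p}\,d_H^{\epsilon,p}.
$$

*Proof of Theorem 6.* Let $[a,b]=B(t,\delta)$. Its *end windows* are $B(t-\delta+\epsilon,\epsilon)$, if $a>0$, and $B(t+\delta-\epsilon,\epsilon)$, if $b<1$. They lie in $[a,b]$.

If $x\in[a,b]$ belongs to no end window, then all $\epsilon$-windows containing $x$ lie in $[a,b]$. Their centers have measure at least $\epsilon$, so one of them has $H^p\le\epsilon^{-1}(d_H^{\epsilon,p})^p$.

The Hausdorff distance over a union of windows is at most the supremum of the distances over its members. Thus $H([a,b])^p$ is at most $\epsilon^{-1}(d_H^{\epsilon,p})^p$ plus the values of $H^p$ on the end windows. Integration in $t$ completes the proof. ∎

## 5. Discussion

The familiar choices $\epsilon=0.5$, $0.25$, $0.1$ and $0.05$ are all resonant. If domination of $d_F$ is wanted, the radii $1/(2k+1)$ are preferable, since the constant in Theorem 2 then equals $\epsilon^{1/p}$.

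One can also let the centers range over $[-\epsilon,1+\epsilon]$. Every tiling by windows then covers $[0,1]$, and the same proof gives the constant $(2\epsilon)^{1/p}$. This change does not remove the obstruction behind (C1), because the amplitudes in Step 3 of the proof of Theorem 3 vanish near the boundary. Averaging over the radius, as in Theorem 4, removes both obstructions for all larger radii.

One case of Theorem 3 remains open. If $E$ has at least three elements and some irrational ratio, we have not decided whether $\delta^*$ can be exceptional, nor whether it would then be controlled. Our results also concern the worst case. How strongly resonance affects random oscillatory data is a separate question.
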